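\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Fault tolerance of scale-free linear protocols for homogeneous
multi-agent systems: a proof by superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear protocol for identical linear agents is scale-free if it
achieves synchronization on every fixed network with a directed
spanning tree. Stoorvogel, Saberi and Liu described its behavior when
there is no such tree: each basic bicomponent synchronizes, and every
other agent approaches a convex combination of the resulting
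trajectories, with weights determined by the graph.

This paper derives their theorem from one identity. At every time, the
state of an agent is exactly a convex combination of its states in
auxiliary networks, one for each basic bicomponent, which do have
directed spanning trees. No eigenvalue locations, stability criteria or
error dynamics are needed. The same proof covers continuous and
discrete time, and non-collaborative and collaborative protocols. The
conclusion holds for the agent states, and it holds for the protocol
states whenever these synchronize on networks with a directed spanning
tree, a condition which is also necessary.
\end{abstract}

\section{Introduction}

Synchronization of a multi-agent system (MAS) means that the agents
approach a common trajectory using relative measurements of their
neighbors; see the books \cite{ren-book,sszs-book,wu-book}. Many
protocols have to be tuned to the size or the spectrum of the network.
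A \textbf{scale-free} protocol \cite{lns-book} is built from the agent
model alone and works on every graph with a directed spanning tree. It
is called \textbf{collaborative} if neighbors also exchange protocol
states, and \textbf{non-collaborative} otherwise.

A link failure can leave a network without a directed spanning tree.
Stoorvogel, Saberi and Liu \cite[Theorems 2, 4, 6 and 8]{ssl} showed
that a scale-free linear protocol then still synchronizes each basic
bicomponent, while the remaining agents approach convex combinations of
the synchronized trajectories. For single integrators this picture
follows from the structure of the kernel and the eigenprojection of the
Laplacian \cite{caughman-veerman,chebotarev-agaev,veerman-lyons}.
Related results concern second-order agents \cite{agaev}, containment
control \cite{cao-ren-egerstedt,li-ren-liu-fu}, group consensus
\cite{liu-wong} and heterogeneous agents \cite{ssl-weak}.

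The proof in \cite{ssl} first translates the scale-free property into
stability of a family of complex matrices, using a criterion from
\cite{sszs-book}. It applies the classical synchronization theorem to
each basic bicomponent. It then derives an error system for the other
agents, proves it stable from the spectrum of a grounded Laplacian, and
uses that a stable system with a vanishing input has a vanishing state.

We remove all of these steps by applying the definition of a scale-free
protocol to other graphs. The proof consists of two observations.
\begin{itemize}
\item Each basic bicomponent gives a nonnegative vector $h$ in the
  kernel of the Laplacian. On the support of $h$, the weights
  $a_{jl}h_l/h_j$ define a graph with a directed spanning tree, on
  which the protocol synchronizes by assumption.
\item Multiplication by $h$ turns solutions on this graph into
  solutions on the original graph. The vectors $h$ add up to the
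  all-ones vector, so every solution is a sum of solutions of this
  kind.
\end{itemize}
The reweighting is Doob's $h$-transform \cite{doob}, which describes a
Markov chain conditioned on where it is absorbed; see
\cite[Chapter 17]{lpw}. The kernel vectors are also known
\cite{caughman-veerman,chebotarev-agaev}, and we prove what we need
about them in Lemma~\ref{lem}. The contribution of this paper is to
combine them into the exact decomposition \eqref{identity} of the
closed-loop system, from which the theorem can be read off. We are not
aware of an earlier proof along these lines.

One point about the hypothesis needs care. The problem formulations in
\cite{ssl} ask only that the agent states synchronize. Its theorems
also assert convergence of the protocol states, and the stability
criterion in its proof involves both. If the hypothesis is read
literally, the assertion about protocol states can fail because of a
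hidden protocol mode. We therefore treat both readings at once.
Remark~\ref{rem:hyp} shows that this gives the full conclusion of
\cite{ssl} for every protocol for which that conclusion is true.

\section{Communication network and graph}

Let $\cG$ be a directed graph on the nodes $1,\ldots,N$ with weights
$a_{jl}\geq0$ and $a_{jj}=0$. If $a_{jl}>0$, there is an edge from $l$
to $j$ and we call $l$ an in-neighbor of $j$. The in-degree of $j$ is
$\sum_l a_{jl}$, and the Laplacian $L=[\ell_{jl}]$ is given by
\[
  (Lh)_j=\sum_{l} a_{jl}(h_j-h_l),\qquad h\in\R^N.
\]
The graph has a directed spanning tree exactly when some node has a
directed path to every node. Paths of length zero are allowed.

A \emph{bicomponent} is a strongly connected component, and it is
\emph{basic} if no edge enters it from outside. We write
$\cB_1,\ldots,\cB_k$ for the basic bicomponents and $\cB$ for their
union. The bicomponents form a finite acyclic graph, so every node can
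be reached from $\cB$. In particular, $k>1$ exactly when there is no
directed spanning tree. (The number $k$ is also the multiplicity of the
zero eigenvalue of $L$ \cite[Theorem 4.6]{veerman-lyons}; we will not
use this.)

The following lemma is standard, see
\cite[Theorem 5.1]{veerman-lyons}. Its proof is the usual maximum
principle.

\begin{lemma}\label{lem}
For each $i=1,\ldots,k$ there is a unique vector
$\beta_i=(\beta_{j,i})_{j=1}^N$ with $L\beta_i=0$ which equals $1$ on
$\cB_i$ and $0$ on $\cB\setminus\cB_i$. These vectors satisfy
\begin{equation}\label{convex}
  \beta_{j,i}\geq0,\qquad \sum_{i=1}^k\beta_{j,i}=1,
\end{equation}
and the subgraph induced on $\cV_i=\{j:\beta_{j,i}>0\}$ has a directed
spanning tree.
\end{lemma}

\begin{proof}
Let $h\in\R^N$ be such that $Lh$ vanishes outside $\cB$. We claim:
\begin{equation}\tag{$*$}
  \text{if $h_j>0$, then $h$ is positive along some path from $\cB$ to $j$.}
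\end{equation}
Let $S$ be the set of nodes having a path to $j$ along which $h$ is
positive. Among the maximizers of $h$ on $S$, choose $m$ at the
smallest distance from $\cB$. An in-neighbor $l$ of $m$ either lies in
$S$ or has $h_l\leq0$, so $h_l\leq h_m$. If $m\notin\cB$, then
$(Lh)_m=0$ forces $h_l=h_m$ for all in-neighbors $l$. They are then all
maximizers in $S$, and one of them is closer to $\cB$ than $m$ is.
Hence $m\in\cB$, which proves $(*)$.

By $(*)$ applied to $h$ and $-h$, the square linear system
\[
  h=g\ \text{ on }\cB,\qquad Lh=0\ \text{ outside }\cB
\]
has only the zero solution for $g=0$. It therefore has a unique
solution for every $g$. Let $\beta_i$ be the solution when $g$ is the
indicator of $\cB_i$. Then $L\beta_i$ also vanishes on $\cB$, since no
edge enters a basic bicomponent. Applying $(*)$ to $-\beta_i$ gives
$\beta_i\geq0$, and uniqueness gives $\sum_i\beta_i=\one$. Applying
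$(*)$ to $\beta_i$ shows that every node of $\cV_i$ is reached within
$\cV_i$ from the strongly connected set $\cB_i$.
\end{proof}

\section{Scale-free non-collaborative protocols}

Consider $N$ identical agents
\begin{equation}\label{agent}
  x_j^+=Ax_j+Bu_j,\qquad y_j=Cx_j,
\end{equation}
with states, inputs and outputs of any finite dimensions. Here $x^+(t)$
stands for $\dot x(t)$ in continuous time and for $x(t+1)$ in discrete
time. Agent $j$ measures
\[
  \zeta_j=c_j\sum_l a_{jl}(y_j-y_l).
\]
As in \cite{ssl}, we have $c_j=1$ in continuous time, while in discrete
time $c_j=1/(1+q_j)$ with $q_j$ an upper bound for the in-degree of
$j$. A non-collaborative linear protocol has the form
\begin{equation}\label{prot1}
  x_{j,c}^+=A_cx_{j,c}+B_c\zeta_j,\qquad u_j=F_cx_{j,c}+G_c\zeta_j.
\end{equation}
With
\[
  z_j=\begin{pmatrix}x_j\\x_{j,c}\end{pmatrix},\qquad
  \tilde A=\begin{pmatrix}A&BF_c\\0&A_c\end{pmatrix},\qquad
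  M=\begin{pmatrix}BG_cC&0\\B_cC&0\end{pmatrix},
\]
the closed-loop system is
\begin{equation}\label{loop}
  z_j^+=\tilde Az_j+c_jM\sum_l a_{jl}(z_j-z_l).
\end{equation}

A fixed matrix $P$ will specify what is to be synchronized. The choice
$P=(I\ \ 0)$ selects the agent state, and $P=I$ selects the agent state
together with the protocol state.

\begin{problem}\label{prob}
The \textbf{scale-free synchronization problem} for $P$ is to find a
protocol such that $P(z_j(t)-z_l(t))\to0$ as $t\to\infty$ for all
$j,l$ and all initial conditions, on every graph of any size that has
a directed spanning tree (in discrete time, with any admissible bounds
$q_j$).
\end{problem}

The next theorem is the result of \cite[Theorems 2 and 4]{ssl}, with
$P$ made explicit.

\begin{theorem}\label{thm1}
Consider the agents \eqref{agent} in continuous or discrete time, with
a protocol \eqref{prot1} that solves Problem~\ref{prob} for $P$. Let
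$\cG$ be any graph, with basic bicomponents $\cB_1,\ldots,\cB_k$. Then
every solution of \eqref{loop} has the following properties.
\begin{itemize}
\item For each $i$ there is a trajectory $s_i$ with
  $s_i^+=\tilde As_i$ such that $P(z_j-s_i)\to0$ for all $j\in\cB_i$.
  Its initial value is a fixed linear combination of the $z_l(0)$ with
  $l\in\cB_i$.
\item Every agent $j$ satisfies
  \begin{equation}\label{limit}
    P\Big(z_j(t)-\sum_{i=1}^k\beta_{j,i}\,s_i(t)\Big)\to0
    \qquad\text{as }t\to\infty.
  \end{equation}
  The weights are those of Lemma~\ref{lem}. They are nonnegative, sum
  to $1$, and depend only on $\cG$, not on the initial conditions, the
  protocol or the bounds $q_j$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Decomposition.} Fix $i$ and write $h=\beta_i$. The equation
$Lh=0$ reads
\begin{equation}\label{harm}
  \sum_l a_{jl}h_l=h_j\sum_l a_{jl}\qquad\text{for all }j.
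\end{equation}
Let $\cG_i$ be the graph on $\cV_i$ with weights $a_{jl}h_l/h_j$. It
has a directed spanning tree by Lemma~\ref{lem}. By \eqref{harm} its
nodes have the same in-degrees as in $\cG$, so we may keep the same
$c_j$. Let $w^i$ be the closed-loop solution on $\cG_i$ with
$w^i_j(0)=z_j(0)$ for $j\in\cV_i$, and put $w^i_j=0$ for
$j\notin\cV_i$. For $j\in\cV_i$, multiplying the equation of $w^i_j$ by
$h_j$ and using \eqref{harm} gives
\[
  (h_jw^i_j)^+-\tilde A(h_jw^i_j)
  =c_jM\sum_l a_{jl}h_l\,(w^i_j-w^i_l)
  =c_jM\sum_l a_{jl}\,(h_jw^i_j-h_lw^i_l).
\]
For $j\notin\cV_i$ all three expressions vanish, because $h_j=0$ and
hence $a_{jl}h_l=0$ for all $l$ by \eqref{harm}. Thus
$(\beta_{j,i}w^i_j)_{j=1}^N$ solves \eqref{loop} on $\cG$. By
\eqref{convex}, the sum of these $k$ solutions has the same initial
value as $z$. Therefore
\begin{equation}\label{identity}
  z_j(t)=\sum_{i=1}^k\beta_{j,i}\,w^i_j(t)
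  \qquad\text{for all $j$ and all $t\geq0$.}
\end{equation}
In particular, $z_l=w^i_l$ for $l\in\cB_i$.

\emph{The trajectories $s_i$.} Let $L_i=[c_j\ell_{jl}]_{j,l\in\cB_i}$.
As no edge enters $\cB_i$, we have $(L_iv)_j\leq0$ whenever $v_j$ is a
smallest entry of $v$. So $\one$ is not in the image of $L_i$, and
there is a row vector $\alpha=(\alpha_l)_{l\in\cB_i}$ with
$\alpha L_i=0$ and $\alpha\one=1$. Put
$s_i=\sum_{l\in\cB_i}\alpha_lz_l$. The coupling terms of \eqref{loop}
cancel in this sum, so $s_i^+=\tilde As_i$.

\emph{Convergence.} By \eqref{identity},
\[
  P\Big(z_j-\sum_{i=1}^k\beta_{j,i}s_i\Big)
  =\sum_{i:\,j\in\cV_i}\ \sum_{l\in\cB_i}
   \beta_{j,i}\,\alpha_l\,P(w^i_j-w^i_l).
\]
Every term tends to zero, because the protocol synchronizes $\cG_i$.
This proves \eqref{limit}, which for $j\in\cB_i$ is the first
assertion.
\end{proof}

\begin{remark}\label{rem:hyp}
We compare the hypotheses with those of \cite{ssl}; nothing here is
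needed for the proof above. For $P=(I\ \ 0)$, Problem~\ref{prob} is
Problem~1 of \cite{ssl}, and Theorem~\ref{thm1} gives all assertions
about the agent states with no further assumption. The assertions about
the protocol states cannot follow from that hypothesis alone. Indeed,
one can append to any protocol a constant state that is connected to
nothing. The agents are unaffected, but different initial values of
this state never synchronize.

For $P=I$, Theorem~\ref{thm1} gives the full conclusion of \cite{ssl},
and its hypothesis is necessary for that conclusion. To see this,
suppose the full conclusion holds on all graphs with $k>1$. Take a
graph with a directed spanning tree and arbitrary initial states, and
adjoin an isolated node as $\cB_2$. Since $s_1(0)$ depends only on the
initial states in $\cB_1$, we can start the new node at $s_1(0)$. Its
state is then $s_1$, so $s_1-s_2\to0$. As the weights sum to $1$, we
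get $z_j-s_1\to0$ for all $j$. Hence the protocol solves
Problem~\ref{prob} for $P=I$.
\end{remark}

\begin{remark}
The identity \eqref{identity} holds for every protocol \eqref{prot1},
scale-free or not, and synchronization is used only on the $k$ graphs
$\cG_i$. In probabilistic terms, let a random walk jump from $j$ to $l$
at rate $a_{jl}$. Then $\beta_{j,i}$ is the probability that the walk
started at $j$ ends up in $\cB_i$, and the weights of $\cG_i$ are its
jump rates conditioned on that event.
\end{remark}

\section{Scale-free collaborative protocols}

A collaborative linear protocol also receives
\[
  \hat\zeta_j=c_j\sum_l a_{jl}H_c(x_{j,c}-x_{l,c})
\]
and has the form
\begin{equation}\label{prot2}
  x_{j,c}^+=A_cx_{j,c}+B_c\zeta_j+E_c\hat\zeta_j,\qquad
  u_j=F_cx_{j,c}+G_c^1\zeta_j+G_c^2\hat\zeta_j.
\end{equation}
The following is the result of \cite[Theorems 6 and 8]{ssl}.
Remark~\ref{rem:hyp} applies to it as well, with Problem~2 of
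\cite{ssl} in place of its Problem~1.

\begin{theorem}\label{thm2}
Consider the agents \eqref{agent} in continuous or discrete time, with
a protocol \eqref{prot2} that solves Problem~\ref{prob} for $P$. Then
both conclusions of Theorem~\ref{thm1} hold on every graph.
\end{theorem}

\begin{proof}
The closed-loop system is \eqref{loop} with the same $\tilde A$ and
\[
  M=\begin{pmatrix}BG_c^1C&BG_c^2H_c\\B_cC&E_cH_c\end{pmatrix}.
\]
The proof of Theorem~\ref{thm1} does not use the form of $M$.
\end{proof}

\section{Numerical example}

Take four nodes with $a_{31}=a_{34}=a_{43}=a_{42}=1$ and no other
edges. The basic bicomponents are $\{1\}$ and $\{2\}$, and
\[
  \beta_1=(1,0,\tfrac23,\tfrac13)^{\mathsf T},\qquad
  \beta_2=(0,1,\tfrac13,\tfrac23)^{\mathsf T}.
\]
The graph $\cG_1$ has the edges $1\to3$, $4\to3$ and $3\to4$, with
weights $\frac32$, $\frac12$ and $2$. It is rooted at node $1$, and
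nodes $3$ and $4$ still have in-degree $2$. The graph $\cG_2$ is its
mirror image.

Let $\dot x_j=u_j$, $y_j=x_j$ and $u_j=-\zeta_j$, with
$x(0)=(1,0,0,0)^{\mathsf T}$. The solution $w^2$ on $\cG_2$ is zero. On
$\cG_1$ we obtain
\[
  w^1_1=1,\qquad
  w^1_3=1-\tfrac34e^{-t}-\tfrac14e^{-3t},\qquad
  w^1_4=1-\tfrac32e^{-t}+\tfrac12e^{-3t},
\]
which synchronize. Formula \eqref{identity} gives
\[
  x_3=\tfrac23-\tfrac12e^{-t}-\tfrac16e^{-3t},\qquad
  x_4=\tfrac13-\tfrac12e^{-t}+\tfrac16e^{-3t}.
\]
These functions indeed solve the equations $\dot x_3=1+x_4-2x_3$ and
$\dot x_4=x_3-2x_4$ of the original network.

\section{Conclusion}

For identical linear agents with a common linear protocol, a solution
on any fixed graph is, node by node, a convex combination of solutions
on graphs with directed spanning trees. A scale-free protocol
synchronizes each of those graphs, and the fault-tolerance theorem of
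Stoorvogel, Saberi and Liu follows in all four of its settings. Apart
from a maximum principle on the graph, the argument uses only
elementary linear algebra and uniqueness of solutions.

\end{document}
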